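\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\edges}{\operatorname{edges}}

\title{A Short Proof of a Stronger Smoothed Shadow Bound\\ for the Simplex Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed analyses of the simplex method rest on a \emph{shadow bound}: a bound on the expected number of edges in a fixed planar section of the convex hull of $n$ points in $\R^d$, each perturbed by Gaussian noise of variance $\sigma^2$. Huiberts, Lee and Zhang proved the bound $O(\sigma^{-3/2}d^{13/4}\log^{5/4}n)$ for small $\sigma$. We give a short, elementary proof of the stronger bound
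$O(\sigma^{-1}d^{3/2}\sqrt{\log n}+d^2\log n)$, valid for every $\sigma>0$. Besides a tail bound, the proof has one probabilistic step, in which a facet is translated slightly toward a point of the plane.

Changing one line of the argument recovers their upper bound for two-dimensional polygons. We also give a short proof of their lower bound, using $2d-1$ constraints in place of $4d-13$.
\end{abstract}

\section{Introduction}

The simplex method solves a linear program by walking along edges of the feasible polyhedron. Such walks can be exponentially long \cite{KM72}, yet on practical inputs they are short. To account for the difference, Spielman and Teng \cite{ST04} proposed \emph{smoothed analysis}. An adversary picks a linear program with $d$ variables and $n$ normalized constraints, the constraint data receive independent Gaussian noise of variance $\sigma^2$, and one counts pivot steps in expectation. They showed that one variant of the method then needs a number of steps polynomial in $n$, $d$ and $1/\sigma$. The geometric estimate behind their theorem has since been sharpened several times, always by a long proof. This paper gives a short one.

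\paragraph{Shadow Vertex Simplex Algorithm}
The shadow vertex rule follows the boundary of the projection of the feasible region onto a plane $W$ spanned by two objectives. For constraints $a_i^\top x\le 1$, polarity turns this projection into a planar section of a convex hull. The quantity to be bounded is therefore the \emph{smoothed shadow size}
\[
\mathcal S(n,d,\sigma)=\max_{\bar a_1,\dots,\bar a_n,\,W}\ \E\big[\edges(\conv(a_1,\dots,a_n)\cap W)\big].
\]
Here $W\subseteq\R^d$ is a two-dimensional linear subspace, the centers satisfy $\|\bar a_i\|\le1$, and the points $a_i\sim\mathcal N(\bar a_i,\sigma^2I_d)$ are independent.

Pivot counts for general linear programs follow from a reduction of Vershynin \cite{Ver09} and Dadush and Huiberts \cite{DH20}. In the form recalled in \cite{HLZ25}, it gives a simplex method with $O(\mathcal S(n+d,d,\sigma'))$ expected pivots, where $\sigma'=\min\{\sigma,1/(\sqrt d\log d),1/\sqrt{d\log n}\}$. We leave that reduction as it is and study $\mathcal S$.

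\subsection{Our Results}

The main theorem of Huiberts, Lee and Zhang \cite{HLZ25} is that\footnote{Some versions of their paper have $\log^{7/4}n$ here. We compare with the stronger statement.}
\begin{equation}\label{eq:hlz}
\mathcal S(n,d,\sigma)=O\big(\sigma^{-3/2}d^{13/4}\log^{5/4}n\big)
\qquad\text{for } n\ge d\ge3,\quad \sigma\le\frac1{8d\sqrt{\log n}}.
\end{equation}
We prove the following.

\begin{theorem}[Upper bound]\label{thm:main}
For all $n\ge d\ge3$ and all $\sigma>0$,
\[
\mathcal S(n,d,\sigma)=O\big(\sigma^{-1}d^{3/2}\sqrt{\log n}+d^2\log n\big).
\]
\end{theorem}

The first term dominates whenever $\sigma\le1/\sqrt{d\log n}$. Thus Theorem~\ref{thm:main} implies \eqref{eq:hlz} on its whole range and lowers all three exponents. To our knowledge it is the first bound for a fixed plane that is linear in $1/\sigma$. Table~\ref{tab:history} lists earlier bounds.

\begin{table}[ht]
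\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Reference}&\textbf{Shadow size}&\textbf{Plane}\\ \hline
\cite{ST04}&$O(\sigma^{-6}d^3n+d^6n\log^3n)$&Fixed\\
\cite{DS05}&$O(\sigma^{-2}dn^2\log n+d^2n^2\log^2n)$&Fixed\\
\cite{Ver09}&$O(\sigma^{-4}d^3+d^5\log^2n)$&Fixed\\
\cite{DH20}&$O(\sigma^{-2}d^2\sqrt{\log n}+d^3\log^{3/2}n)$&Fixed\\
\cite{HLZ25}&$O(\sigma^{-3/2}d^{13/4}\log^{5/4}n+d^{19/4}\log^2n)$&Fixed\\
This paper&$O(\sigma^{-1}d^{3/2}\sqrt{\log n}+d^2\log n)$&Fixed\\ \hline
\cite{BH25}&$O(\sigma^{-1/2}d^{11/4}\log^{7/4}n+d^3\log^2n)$&Semi-random\\ \hline
\end{tabular}
\caption{Smoothed shadow bounds for $d\ge3$, with some logarithmic factors simplified.}
\label{tab:history}
\end{table}

The proof of Theorem~\ref{thm:main} is complete at the end of Section~\ref{sec:ub}. The two sections after it give short proofs of the other two results of \cite{HLZ25}.

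\begin{theorem}[Two-dimensional upper bound]\label{thm:2d}
For all $n\ge3$ and $\sigma>0$,
\[
\mathcal S(n,2,\sigma)=O\big(\sigma^{-1/2}\log^{1/4}n+\sqrt{\log n}\big).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lb}
Let $d\ge3$, $n\ge2d-1$ and $0<\sigma\le1/(48d\sqrt{\log n})$. For a suitable plane $W$ and centers of norm at most $1$, with probability at least $1-\binom nd^{-1}$,
\[
\edges(\conv(a_1,\dots,a_n)\cap W)=\Omega\Big(\min\big\{(\sigma d\sqrt{\log n})^{-1/2},\,2^d\big\}\Big).
\]
\end{theorem}

The lower bound of \cite{HLZ25} has $d>5$ and $n=4d-13$. In that case $n\ge2d-1$, so Theorem~\ref{thm:lb} applies.

\subsection{Related Work}

\paragraph{Shadow bounds}
Counting edges against the perimeter goes back to Kelner and Spielman \cite{KS06} and is the basis of \cite{DH20}. Playing edge lengths against exterior angles is the idea of \cite{HLZ25}, and we keep it. That paper also moves a simplex to obtain lower bounds on the convex coefficients in a ridge, following \cite{ST04}, and moves an edge outward to separate it from the other points when $d=2$.

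Bach and Huiberts \cite{BH25}, in work developed alongside \cite{BBHK25}, separate neighboring vertices of the shadow by the product of a multiplier and a slack. They show that most bases have large multipliers and large slacks, and then pass to consecutive good bases. Our Lemma~\ref{lem:count} is a polar version of this scheme. Their multipliers are large because one objective is random. This yields a better dependence on $\sigma$ than ours, but gives no bound for a fixed plane. In a different setting, Friedlander \cite{Fri26} obtains margins by translating the normal cones of a $0/1$ polytope under a Gaussian measure.

The new ingredient here is Lemma~\ref{lem:move}. It obtains large multipliers and large slacks together, for a fixed plane, from a single map.

\paragraph{Extended formulations}
The lower bound of \cite{HLZ25} adapts the Ben-Tal--Nemirovski formulation of a regular polygon \cite{BN01}, and much of the work goes into making that polytope well rounded. We follow their perturbation strategy but replace the circle by a parabola. Our polytope comes from Yarotsky's sawtooth approximation of $t^2$ \cite{Yar17}, which Beach, Hildebrand and Huchette \cite{BHH20} expressed through linear inequalities. It is a relative of the Klee--Minty cube, whose large shadows were studied in \cite{GHOT13}.

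\subsection{Proof Overview}

\paragraph{Upper bound}
Let $Q=\conv(a_1,\dots,a_n)$, and suppose for this sketch that $Q$ has radius about $1$. Call a facet \emph{good} if the other points have slack at least $\eps$ with respect to it, and $W$ meets it in a point whose convex coefficients are all at least $\eps/d$.

Take any facet that meets $W$, and translate it so that its centroid travels an $\eps$ fraction of the way to a point of $W$ lying beyond the facet. The facet moves outward, which creates slack. Its centroid approaches $W$, which creates large coefficients. So the translated facet is good. The centroid is Gaussian and independent of the facet's shape, and for $\eps\approx\sigma/(d\sqrt{\log n})$ the move barely changes probabilities. Hence good facets account for about three quarters of the expected number of edges, or more.

If two consecutive edges are good, the second reaches distance $\eps^2/d$ from the line through the first. Its length times the angle between them is then at least $\eps^2/d$. Total length and total angle are bounded, so there are $O(\sqrt d/\eps)$ such pairs. But when well over half of the edges of a polygon are good, a constant fraction of the consecutive pairs are good.

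In \cite{HLZ25}, the same distance is bounded by a product of three small quantities, one of which is the width of a projected ridge. We need no width estimate, which accounts for the gain of $\sigma^{1/2}$. We also need no Blaschke--Petkantschin formula, Laplace--Gaussian distribution or Chernoff bound.

\paragraph{Lower bound}
Iterating the tent map $t\mapsto1-2|t|$ gives a well-rounded polytope whose shadow is within $O(4^{-d})$ of a parabola. A small perturbation keeps the shadow near the parabola, and a polygon near a parabola has many edges.

\section{Preliminaries}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\pi_W$ is the orthogonal projection onto $W$. If $n=d$, then $Q\cap W$ is almost surely at most a segment and Theorem~\ref{thm:main} is trivial. From now on let $n>d\ge2$, fix $W$ and the centers $\bar a_i$, and set
\begin{equation}\label{eq:params}
\rho=4\sqrt{d\log n},\qquad R=1+\sigma\rho,\qquad \tau=\frac{\sigma}{\sqrt d},\qquad \eps=\frac{\tau}{15\rho R}.
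\end{equation}
Since $\rho^2\ge16d$ and $R\ge\sigma\rho$, we have $d\eps\le\sqrt d/(15\rho^2)\le1/240$.

The letters $I,J$ denote $d$-element subsets of $[n]=\{1,\dots,n\}$. We write $F_I=\conv(a_i:i\in I)$, and $z_I=\frac1d\sum_{i\in I}a_i$ for its centroid.

\subsection{Probability Distributions}

\begin{fact}[Position and shape]\label{fact:centroid}
The centroid $z_I$ is Gaussian with covariance $\tau^2I_d$. It is independent of the collection formed by $a_i-z_I$ for $i\in I$ and $a_j$ for $j\notin I$.
\end{fact}

\begin{proof}
All these vectors are jointly Gaussian, and for $i\in I$ the cross-covariance of $z_I$ and $a_i-z_I$ is $(\sigma^2/d-\sigma^2/d)I_d=0$.
\end{proof}

\begin{fact}[Tail bound]\label{fact:tail}
Let $D$ be the event that $\|a_i-\bar a_i\|\le\sigma\rho$ for all $i$ and $\|z_I-\E z_I\|\le\tau\rho$ for all $I$. Then $\Pr[\neg D]\le\binom nd^{-1}$. On $D$, every point of $Q$ has norm at most $R$.
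\end{fact}

\begin{proof}
A standard Gaussian $g\in\R^d$ has $\E\, e^{\|g\|^2/4}=2^{d/2}$. Markov's inequality gives $\Pr[\|g\|>\rho]\le2^{d/2}n^{-4d}\le n^{-3d}$. Take a union bound over $n+\binom nd\le2n^d$ events. The last claim follows from $\|\bar a_i\|\le1$.
\end{proof}

\subsection{Non-Degeneracy Conditions}

Almost surely, any $d+1$ of the points are affinely independent, and no hyperplane through $d$ of them has its normal orthogonal to $W$. Indeed, each failure makes a nonzero polynomial in the coordinates vanish. We assume both conditions and ignore null sets throughout.

Then $Q$ is full-dimensional and each of its facets is a simplex $F_I$. Every $F_I$ has exactly two normal vectors $\theta$ with $\|\pi_W\theta\|=1$. When $F_I$ is a facet, let $\theta_I$ be the outward one, and define the \emph{slack}
\[
s_I(x)=\theta_I^\top(z_I-x).
\]
This affine function is nonnegative on $Q$ and zero on $F_I$. By our normalization, for $x\in Q\cap W$ it equals the distance from $x$ to the line $W\cap\operatorname{aff}(F_I)$.

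Let $N=\edges(Q\cap W)$, and let $E_I$ be the event that $F_I$ is a facet that meets $W$.

\begin{fact}[Edges and facets]\label{fact:edges}
We have $N\le\sum_I1[E_I]$. If $W$ meets the relative interior of a facet $F$, then $Q\cap W$ is two-dimensional and $F\cap W$ is an edge of it. Different facets of this kind give different edges.
\end{fact}

\begin{proof}
The midpoint of an edge $e$ of $Q\cap W$ is not interior to $Q$, so it lies in some facet $F$. The face $F\cap W$ of $Q\cap W$ then contains $e$ and lies in a line, so it equals $e$. This proves the inequality. Near a relative interior point of $F$ that belongs to $W$, the polytope $Q$ agrees with a halfspace, so $Q\cap W$ agrees with a half-plane. Such a point lies in no other facet.
\end{proof}

\section{Smoothed Complexity Upper Bound}\label{sec:ub}

This section proves Theorem~\ref{thm:main} by comparing two estimates for the number of good facets.

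\begin{definition}[Good facet]
The set $I$ is \emph{good} if $F_I$ is a facet of $Q$ and
\begin{enumerate}
\item[(G1)] $s_I(a_j)\ge\eps R$ for all $j\notin I$;
\item[(G2)] $W$ contains a convex combination $\sum_{i\in I}\lambda_ia_i$ in which every $\lambda_i\ge\eps/d$.
\end{enumerate}
We write $G$ for the number of good sets.
\end{definition}

By (G2) and Fact~\ref{fact:edges}, the good sets give $G$ distinct edges $F_I\cap W$, which we also call good. In particular $G\le N\le\binom nd$.

\begin{lemma}[Good facets are common]\label{lem:move}
For every $I$, we have $\Pr[I\text{ is good}]\ge\frac34\Pr[E_I\wedge D]$.
\end{lemma}

\begin{lemma}[Counting good facets]\label{lem:count}
On the event $D$, we have $2G\le N+2\pi\sqrt d/\eps$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The outcomes outside $D$ contribute at most $\binom nd\Pr[\neg D]\le1$ to each of $\E N$ and $\E G$. Fact~\ref{fact:edges} and Lemma~\ref{lem:move} therefore give
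\[
\E N\le1+\sum_I\Pr[E_I\wedge D]\le1+\tfrac43\,\E G .
\]
Lemma~\ref{lem:count} on $D$, together with $G\le N$ outside $D$, gives
\[
2\,\E G\le\E N+2\pi\sqrt d/\eps+1 .
\]
Substituting the second inequality into the first and using \eqref{eq:params}, we obtain
\[
\E N\le5+\frac{4\pi\sqrt d}{\eps}=5+240\pi\,\frac{d^{3/2}\sqrt{\log n}}{\sigma}+960\pi\,d^2\log n.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:move}: Translating a Facet}

\begin{proof}
Write $z=z_I$ and $u_i=a_i-z$ for $i\in I$, so that $\sum_{i\in I}u_i=0$. Condition on these $u_i$ and on all $a_j$ with $j\notin I$. It suffices to prove the lemma under this conditioning. Only the position $z$ of the simplex $F_I=z+\conv(u_i:i\in I)$ remains random. By Fact~\ref{fact:centroid}, it has the density $\mu$ of $\mathcal N(\bar z,\tau^2I_d)$, where $\bar z$ is its unconditional mean.

The two normals of $F_I$ with $\|\pi_W\theta\|=1$ depend only on the $u_i$. Fix one of them, $\theta$, and let $y=\pi_W\theta$. Then $\theta^\top y=1$ and $\theta^\top u_i=0$ for $i\in I$. Let $K$ be the set of positions $z$ for which $E_I$ and $D$ hold and $\theta_I=\theta$. Define the homothety
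\[
T(x)=(1-\eps)x+2\eps R\,y .
\]
Its center $2Ry$ lies in $W$, so $T$ maps $W$ to itself. We apply $T$ to the centroid and keep the $u_i$ fixed.

\paragraph{The translated facet is good.}
Let $z\in K$, and choose a point $q=z+\sum_{i\in I}\lambda_iu_i$ of $F_I\cap W$, where $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. As $q\in W$ and $D$ holds, $\theta^\top z=\theta^\top q=y^\top q\le R$. Hence, for every $j\notin I$,
\[
\theta^\top T(z)=\theta^\top z+\eps(2R-\theta^\top z)\ge\theta^\top z+\eps R\ge\theta^\top a_j+\eps R .
\]
So the simplex at position $T(z)$ is a facet with outward normal $\theta$, and it satisfies (G1). Since $\sum_iu_i=0$, the point $T(q)\in W$ can be written as
\[
T(q)=T(z)+(1-\eps)\sum_{i\in I}\lambda_iu_i=\sum_{i\in I}\Big((1-\eps)\lambda_i+\frac\eps d\Big)\big(T(z)+u_i\big).
\]
The coefficients sum to $1$ and are at least $\eps/d$, which is (G2).

\paragraph{The translation loses little probability.}
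For $z\in K$, the event $D$ gives $\|z\|\le R$ and $\|z-\bar z\|\le\tau\rho$. The displacement $v=T(z)-z=\eps(2Ry-z)$ thus has norm at most $3\eps R=\tau/(5\rho)$, and
\[
\frac{\mu(T(z))}{\mu(z)}=\exp\Big(-\frac{v^\top(z-\bar z)}{\tau^2}-\frac{\|v\|^2}{2\tau^2}\Big)\ge\exp\Big(-\frac15-\frac1{50\rho^2}\Big)\ge0.79 .
\]
The Jacobian of $T$ is $(1-\eps)^d\ge1-d\eps\ge0.99$. Therefore
\[
\Pr[I\text{ is good and }\theta_I=\theta]\ge\int_{T(K)}\mu=(1-\eps)^d\int_K\mu(T(z))\,\mathrm dz\ge\frac34\int_K\mu .
\]
The last integral is $\Pr[E_I\wedge D\wedge(\theta_I=\theta)]$. Adding the inequalities for the two choices of $\theta$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}: Lengths and Angles}

\begin{proof}
We may assume $G>0$, so that $Q\cap W$ is a two-dimensional polygon. List its edges cyclically as $e_1,\dots,e_N$. Let $\ell_k$ be the length of $e_k$, and let $\alpha_k$ be the exterior angle between $e_{k-1}$ and $e_k$. Let $M$ be the number of indices $k$ for which $e_{k-1}$ and $e_k$ are both good. At most $N-G$ edges follow an edge that is not good, so
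\[
M\ge G-(N-G)=2G-N .
\]

Consider such an index $k$, with $e_{k-1}=F_I\cap W$ and $e_k=F_J\cap W$ for good sets $I\ne J$. Pick $j\in J\setminus I$, and let $q=\sum_{i\in J}\lambda_ia_i\in e_k$ be the point supplied by (G2) for $J$. Its distance $s_I(q)$ from the line through $e_{k-1}$ is at most $\ell_k\sin\alpha_k$. Because $s_I$ is affine and nonnegative on $Q$, condition (G1) for $I$ yields
\begin{equation}\label{eq:sep}
\ell_k\alpha_k\ge s_I(q)=\sum_{i\in J}\lambda_is_I(a_i)\ge\lambda_js_I(a_j)\ge\frac{\eps^2R}{d}.
\end{equation}
The exterior angles sum to $2\pi$. On $D$, the polygon is a convex subset of a disk of radius $R$, so its perimeter is at most $2\pi R$. By the Cauchy--Schwarz inequality,
\[
M\eps\sqrt{R/d}\le\sum_{k=1}^N\sqrt{\ell_k\alpha_k}\le\sqrt{2\pi R\cdot2\pi}.
\]
Thus $2G-N\le M\le2\pi\sqrt d/\eps$.
\end{proof}

\section{Upper Bound in Two Dimensions}

\begin{proof}[Proof of Theorem~\ref{thm:2d}]
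Section~\ref{sec:ub} applies to $d=2$, where $W=\R^2$. Now $a_j$ itself lies on $e_k$, so in \eqref{eq:sep} we may take $q=a_j$ and conclude that $\ell_k\alpha_k\ge\eps R$. This replaces $\sqrt d/\eps$ by $\eps^{-1/2}$ in Lemma~\ref{lem:count} and in the proof of Theorem~\ref{thm:main}. Hence $\E N\le5+4\pi\eps^{-1/2}$, and by \eqref{eq:params} we have $1/\eps=O(\sigma^{-1}\sqrt{\log n}+\log n)$.
\end{proof}

\section{Smoothed Complexity Lower Bound}

As in \cite{HLZ25}, we deduce the lower bound from a statement about arbitrary small perturbations.

\begin{theorem}\label{thm:adv}
For $d\ge3$ and $n\ge2d-1$ there are a plane $W$ and centers with $\|\bar a_i\|_1\le1$ that have the following property. If $0\le\eta\le1/2$ and $\|a_i-\bar a_i\|_1\le\eta/6$ for all $i$, then $\conv(a_1,\dots,a_n)\cap W$ has at least $\big(24(\eta+4^{2-d})\big)^{-1/2}$ edges.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
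On the event $D$ of Fact~\ref{fact:tail}, we have $\|a_i-\bar a_i\|_1\le\sqrt d\,\sigma\rho=4\sigma d\sqrt{\log n}$. Apply Theorem~\ref{thm:adv} with $\eta=24\sigma d\sqrt{\log n}\le1/2$.
\end{proof}

\subsection{Construction of the Auxiliary Polytope}

Let $k=d-2$, and give $\R^d$ the coordinates $x=(x_0,\dots,x_k,w)$. Let $W$ be the $(x_0,w)$-plane, and define $P$ by the $2d-1$ inequalities
\[
x_i\pm2x_{i-1}\le1\quad(i\in[k]),\qquad -x_k\le1,\qquad w-2\sum_{i=1}^k4^{-i}x_i\le1,\qquad -w\le1 .
\]
Each coefficient vector has $\ell_1$-norm at most $3$. Repeating inequalities if necessary, we can write $P=\{x:3\bar a_i^\top x\le1\text{ for all }i\in[n]\}$ with $\|\bar a_i\|_1\le1$.

For a polytope $C\subseteq\R^d$, let $h_C(t)$ be the largest value of $w$ among the points of $C$ with $x_0=t$. The graph of $h_C$ is the upper boundary of $\pi_W(C)$.

\begin{lemma}[The shadow is close to a parabola]\label{lem:parabola}
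We have $P\subseteq[-2,2]^d$, and $|h_P(t)-(\frac43-t^2)|\le4^{-k}$ whenever $|t|\le1$.
\end{lemma}

\begin{proof}
Points of $P$ satisfy $2|x_{i-1}|\le1-x_i$ for $i\in[k]$. Downward induction from $x_k\ge-1$ shows that all $|x_i|\le1$, and then $-1\le w\le5/3$. Squaring the same inequality and multiplying by $4^{-i}$ gives
\[
2\cdot4^{-i}x_i\le4^{-i}+4^{-i}x_i^2-4^{1-i}x_{i-1}^2 .
\]
The sum over $i\in[k]$ telescopes, so
\[
w\le1+2\sum_{i=1}^k4^{-i}x_i\le\tfrac43-x_0^2+4^{-k}\big(x_k^2-\tfrac13\big).
\]
For $|t|\le1$, both inequalities are tight at the point of $P$ given by $x_0=t$, $x_i=1-2|x_{i-1}|$ and $w=1+2\sum_i4^{-i}x_i$. Since $|x_k^2-\frac13|\le1$ on $P$, the claim follows.
\end{proof}

\subsection{Perturbation Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Put $p(x)=\max_i3\bar a_i^\top x$ and $\tilde p(x)=\max_i3a_i^\top x$, and let $\tilde P=\{x:\tilde p(x)\le1\}$. The inclusion $P\subseteq[-2,2]^d$ says that $\|x\|_\infty\le2p(x)$. Hence $|\tilde p(x)-p(x)|\le\frac\eta2\|x\|_\infty\le\eta\,p(x)$, and
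\[
\frac1{1+\eta}P\subseteq\tilde P\subseteq\frac1{1-\eta}P .
\]
For $c=1\pm\eta$ and $|t|\le1/2$, we have $h_{P/c}(t)=h_P(ct)/c$. Lemma~\ref{lem:parabola} then gives
\[
\big|h_{P/c}(t)-(\tfrac43-t^2)\big|\le\frac{4^{-k}}c+\frac43\Big|\frac1c-1\Big|+\frac{|c-1|}4\le3(\eta+4^{-k})=:\beta .
\]
So $h_{\tilde P}$ is within $\beta$ of $\frac43-t^2$ on $[-\frac12,\frac12]$.

Suppose that $h_{\tilde P}$ is affine on a subinterval $[t-r,t+r]$. Its second difference at $t-r,t,t+r$ is zero, while that of the parabola is $-2r^2$. Thus $2r^2\le4\beta$, and the subinterval has length at most $\sqrt{8\beta}$. It follows that $\pi_W(\tilde P)$ has at least $(8\beta)^{-1/2}$ edges.

Finally, $\tilde P$ is bounded and is the polar of $3Q$, where $Q=\conv(a_1,\dots,a_n)$. So the origin is interior to $Q$, and $\pi_W(\tilde P)$ is the polar within $W$ of $3Q\cap W$. Mutually polar polygons have the same number of edges.
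\end{proof}

\end{document}
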